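\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\top}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Dmax}{\overline\Delta}
\newcommand{\Dmin}{\underline\Delta}
\DeclareMathOperator*{\med}{med}

\begin{document}

\title{Exact Resilience of Switched Vehicle Platoons to False Data Injection via Random Auxiliary Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies look-ahead platoons of third-order vehicles in which every communication link suffers additive false data injection. Eslami and Yu proved ultimate boundedness for attacks of bounded rate and a known powertrain mode shared by the fleet. In the same setting of ideal continuous-time channels and unsaturated inputs, we remove the residual error, the rate bound, and the shared mode. An attack may be the sum of any continuous signal and any measurable signal that reacts to the defender's switching with some positive delay. Suppose that the pre-shared dwell times of this switching are independent draws from a density with compact support in $(0,\infty)$, and that the time headway exceeds the largest dwell time. Then an explicit protocol makes the trajectories almost surely independent of the attack. For unknown, vehicle-specific, arbitrarily switching lags with a known upper bound, the platoon converges exponentially behind a cruising leader and is $\mathcal L_p$ acceleration string stable with gain one for all $p\in[1,\infty]$. Continuous attacks require no randomness. Conversely, if the dwell-time law has no density, or the headway is below the largest dwell time, then no communication-based protocol whose transmissions are Lipschitz between switches achieves both convergence and $\mathcal L_1$ string stability.
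\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{vehicle} platoon should converge to its desired formation, and it should not amplify accelerations from one vehicle to the next. These requirements are known as internal stability and string stability \cite{Swaroop96,Ploeg14}. When followers rely on vehicle-to-vehicle (V2V) messages, false data injection (FDI) threatens both. Both must also survive changes of the powertrain lag, which occur at different times in different vehicles.

Existing defenses restrict the number, size, or speed of the injections. Zhao et al.\ discard outlying packets and therefore need honest neighbors \cite{Zhao24}. Gusrialdi et al.\ allow any number of bounded injections \cite{Gusrialdi24}, and Ansari Bonab et al.\ treat bounded continuous injections with an interval observer \cite{Bonab26}. Exponentially growing attacks on acceleration inputs are considered in \cite{Zhang26}. Moving-target systems \cite{Griffioen} and sensor coding \cite{Miao} use secrets to expose stealthy attacks.

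The closest work is that of Eslami and Yu \cite{EY}, whose architecture we adopt. Each sender runs a switching auxiliary system, all links may be attacked, and the attack amplitudes may be unbounded. Their Theorem~2 gives an ultimate bound on the tracking error that is proportional to the attack rates. It assumes a common powertrain mode known to the controllers, feasible Lyapunov inequalities, and an average-dwell-time condition. Their Theorem~3 bounds acceleration power in a predecessor chain, with one additional term for each attacked link. They leave vehicle-specific and asynchronous switching open. We know of no stronger result for this model.

In the absence of attacks, external positivity has been used for cruise control by Lunze \cite{Lunze19} and, with adaptation to uncertain parameters, by Liu et al.\ \cite{Liu23}. Darbha et al.\ derive headway limits for an unknown constant lag \cite{Darbha19}. Theodosis et al.\ prove $\mathcal L_p$ string stability for all $p$ in a second-order model and a third-order realization that uses the lag value \cite{Theodosis26}. Trakas et al.\ handle uncertain, saturated vehicles with on-board ranging, and obtain velocity gain one up to an offset \cite{Trakas26}. Here we need gain one without an offset, from irregular samples and with an unknown time-varying lag.

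The contributions of this paper are the following.
\begin{enumerate}
\item A decoder recovers the sender's position exactly at the auxiliary switching instants. It works against all continuous attacks. If the dwell times have a density, it also works almost surely against all measurable attacks with a positive reaction time (Theorem~\ref{thm:decode}). With the gains of \cite{EY} unchanged, the ultimate bound of \cite[Thm.~2]{EY} becomes zero (Corollary~\ref{cor:source}).

\item For every headway above the largest dwell time, an explicit linear controller gives exponential convergence and $\mathcal L_p$ string stability for all $p$ under these attacks. This holds on every look-ahead graph and for arbitrary unknown lags below a known bound (Theorems~\ref{thm:internal} and~\ref{thm:string}).

\item Within the protocol class of Definition~\ref{def:protocol}, the density condition is necessary and the headway threshold cannot be lowered. With finite dwell-time alphabets, as in \cite{EY}, even boundedness cannot be guaranteed against measurable attacks when the leader's speed is unknown (Theorem~\ref{thm:converse}).
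\end{enumerate}

Several ingredients have precedents. Reversing the sign of a signal to separate it from a drift is chopper stabilization \cite{Enz96}. Keyed timing is used in time-hopping radio \cite{Win98}, and delayed adversaries are studied in coding theory \cite{Dey10}. Our reconstruction is in the spirit of spline quasi-interpolation \cite{deBoor}.

Section~\ref{sec:formulation} states the model. Section~\ref{sec:estimation} develops the decoder and the reconstruction. Section~\ref{sec:stability} proves the stability results and their converse. Section~\ref{sec:example} gives a design example, and Section~\ref{sec:conclusion} concludes.

\emph{Notation:} $\norm\cdot$ is the Euclidean norm, $\norm{f}_{p,T}$ is the $\mathcal L_p$ norm on $[0,T]$, and $\norm f_{\mathcal P}:=\limsup_{T\to\infty}T^{-1/2}\norm f_{2,T}$. Null sets, densities, and singular laws refer to Lebesgue measure. The \emph{Schur test} states that a nonnegative kernel whose integrals in each variable are at most one defines a contraction of $\mathcal L_p$ for every $p\in[1,\infty]$.

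\section{Problem Formulation}\label{sec:formulation}

This section describes the platoon, the auxiliary switching, the attacks, and the control objective.

\subsection{Communication Graph}
Vehicle $0$ is the leader. Follower $i\in\{1,\ldots,N\}$ measures its own state and receives signals from the vehicles in a set $\mathcal I_i$. As in \cite{EY}, it has no other information about their motion.

\begin{assumption}\label{as:graph}
Each $\mathcal I_i$ is a fixed nonempty subset of $\{0,\ldots,i-1\}$.
\end{assumption}

\subsection{Switched Vehicle Dynamics}
Vehicle $i$ has state $x_i=[s_i,v_i,a_i]\T$, with $\dot s_i=v_i$ and $\dot v_i=a_i$. The leader's acceleration is measurable and locally bounded. The followers obey
\begin{equation}\label{eq:vehicle}
\tau_i(t)\dot a_i+a_i=u_i .
\end{equation}

\begin{assumption}\label{as:lag}
Each $\tau_i$ is measurable with values in $(0,\bar\tau]$, and $1/\tau_i$ is locally integrable. Only $\bar\tau$ is known.
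\end{assumption}

Thus each vehicle may switch among its modes independently and with no dwell time. For $t<0$ we set $s_i(t)=s_i(0)+v_i(0)t$.

Let $h>0$ be the time headway and $d_{i-1,i}\ge0$ the standstill gaps, and put $d_{j,i}=\sum_{l=j+1}^i d_{l-1,l}$. The tracking and spacing errors are
\begin{align*}
e_i&=[\,s_i-s_0+d_{0,i}+ihv_0,\ v_i-v_0,\ a_i\,]\T,\\
\zeta_i&=s_{i-1}-s_i-d_{i-1,i}-hv_i ,
\end{align*}
and $X=[e_1\T,\ldots,e_N\T]\T$. The leader is \emph{cruising} if $a_0\equiv0$. In that case $X$ is the error vector of \cite{EY}.

\subsection{Auxiliary Switching}
The vehicles share a \emph{schedule} $0=t_0<t_1<\cdots$ in advance. Its dwell times are $\Delta_k=t_k-t_{k-1}$, and we identify it with the signal $\rho(t)=(-1)^k$, $t\in[t_k,t_{k+1})$.

\begin{assumption}\label{as:schedule}
The $\Delta_k$ are independent with a common law $\mu$ on $[\Dmin,\Dmax]$, where $\Dmin>0$ and $\Dmax=\max\operatorname{supp}\mu<\infty$.
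\end{assumption}

Our design uses an integer $M\ge1$ and the constants
\begin{equation}\label{eq:D}
\delta=\Dmax/M,\qquad D=\Dmax+\delta/\sqrt2 .
\end{equation}
Let $\bar s_j(t)=s_j(t)-s_c-v_ct$ be the position in an agreed moving frame. Vehicle $j$ transmits only
\begin{equation}\label{eq:aux}
y_j(t)=\tfrac12\rho(t)z_j(t),\qquad
z_j(t)=\bigl(\bar s_j(t-l\delta)\bigr)_{l=0}^{M-1}.
\end{equation}
For $M=1$ this is a scalar auxiliary system of the type used in \cite{EY}. Indeed, $\dot z_j=-z_j+\bar s_j+\dot{\bar s}_j$ with $z_j(0)=\bar s_j(0)$, and the output gains are $\pm\frac12$.

\subsection{Attack Model and Objective}
On the link from $j\in\mathcal I_i$, follower $i$ receives
\begin{equation}\label{eq:channel}
y_{ij}^*=y_j+c_{ij}+f_{ij}.
\end{equation}

\begin{assumption}\label{as:attack}
The signals $c_{ij}$ and $f_{ij}$ are finite-valued Borel functions of time, the schedule, and a private random variable independent of the schedule. The signal $c_{ij}$ is continuous in time. There is a reaction time $\varepsilon>0$ such that
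\begin{equation}\label{eq:reaction}
\rho=\rho'\text{ on }[0,t-\varepsilon]\ \Longrightarrow\ f_{ij}(t,\rho)=f_{ij}(t,\rho').
\end{equation}
\end{assumption}

Assumptions~\ref{as:graph}--\ref{as:attack} are in force throughout, unless stated otherwise.

\begin{remark}
The attacker may know the design, the initial states, the lags, and the leader's entire motion. The part $c_{ij}$ may also use the entire schedule, and it includes every attack allowed in \cite{EY}. The part $f_{ij}$ need not be locally integrable, and the defender does not know $\varepsilon$. Some reaction time is needed, since $f_{ij}=-y_j$ would erase the link.
\end{remark}

The converse results apply to the following class of designs, which contains ours and that of \cite{EY}.

\begin{definition}\label{def:protocol}
A \emph{protocol} is a measurable, possibly nonlinear rule by which each vehicle forms a finite-dimensional transmitted signal $y_j$, and each follower its input, from its own state history, the schedule, and its received signals. Each $y_j$ is Lipschitz on every interval $(t_{k-1},t_k)$. A follower's motion on $[0,t)$ depends on its received signals only through their restrictions to $[0,t)$, and signals that agree almost everywhere are identified.
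\end{definition}

\begin{definition}\label{def:resilient}
A protocol is \emph{exactly resilient} if, for all lags, initial states, leader motions, and attacks, the following hold almost surely.
\begin{enumerate}
\item[(R1)] If $a_0$ vanishes after a finite time, then $X(t)\to0$.
\item[(R2)] If $X(0)=0$, then for all $i$, $T>0$, and $p\in[1,\infty]$,
\[
\norm{a_i}_{p,T}\le\max_{j\in\mathcal I_i}\norm{a_j}_{p,T}.
\]
\end{enumerate}
\end{definition}

For a predecessor chain, $p=2$, and no attack, (R2) is the nominal string stability of \cite{EY}.

\section{Attack-Independent Estimation}\label{sec:estimation}

We first recover position samples from one link, and then build a trajectory from them. Link indices are omitted where possible.

\subsection{Exact Decoding}
For $k\ge1$ and $0<\theta<\Dmin$, the receiver forms
\[
J_k(\theta)=\rho(t_k)\bigl[y^*(t_k+\theta)-y^*(t_k-\theta)\bigr]
\]
and computes
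\begin{equation}\label{eq:decoder}
\hat z_k=\lim_{n\to\infty}\ \med_{0<\theta<1/n}J_k(\theta).
\end{equation}
Here $\med$ is the coordinatewise lower median with respect to Lebesgue measure, and $\hat z_k=0$ if there is no finite limit. The value $\hat z_k$ is available at every time $t>t_k$.

The first theorem shows that the attack has no effect on this value under the following hypothesis.
\begin{enumerate}
\item[(H)] Either $\mu$ has a density, or all $f_{ij}$ vanish.
\end{enumerate}

\begin{theorem}\label{thm:decode}
Under (H), almost surely $\hat z_k=z_j(t_k)$ for all $k\ge1$ on all links. If all $f_{ij}$ vanish, this holds for every schedule with dwell times in $[\Dmin,\Dmax]$, even a public one.
\end{theorem}

\begin{IEEEproof}
By \eqref{eq:aux} and \eqref{eq:channel},
\begin{align}\label{eq:J}
J_k(\theta)={}&\tfrac12\bigl[z(t_k+\theta)+z(t_k-\theta)\bigr]\nonumber\\
&+\rho(t_k)\bigl[c(t_k+\theta)-c(t_k-\theta)\bigr]\nonumber\\
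&+\rho(t_k)\bigl[f(t_k+\theta)-f(t_k-\theta)\bigr].
\end{align}
As $\theta\to0$, the sum of the first two lines tends to $z(t_k)$. This settles the case $f=0$.

Now let $\mu$ have a density. Condition on the attacker's private variable and on $\Delta_1,\ldots,\Delta_{k-1}$. Let $\rho^\circ$ be the schedule that begins with these dwell times and continues with $\Dmax,\Dmax,\ldots$, and put $f^\circ=f(\cdot,\rho^\circ)$. The true schedule agrees with $\rho^\circ$ on $[0,t_k)$. Hence \eqref{eq:reaction} gives
\begin{equation}\label{eq:frozen}
f(t,\rho)=f^\circ(t)\qquad\text{for all }t<t_k+\varepsilon,
\end{equation}
and $f^\circ$ does not depend on $\Delta_k$.

A finite measurable function is approximately continuous almost everywhere \cite[Sec.~1.7]{EG}. That is, for every $t$ outside a null set and every $\gamma>0$, the set
\[
\{\theta\in(-r,r):\norm{f^\circ(t+\theta)-f^\circ(t)}>\gamma\}
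\]
has measure $o(r)$ as $r\to0$. The conditional law of $t_k=t_{k-1}+\Delta_k$ has a density, so $t_k$ almost surely avoids this null set. By \eqref{eq:J} and \eqref{eq:frozen}, for large $n$ we then have $\norm{J_k(\theta)-z(t_k)}\le3\gamma$ on more than half of $(0,1/n)$. Each coordinate of the median is therefore within $3\gamma$ of that of $z(t_k)$. Since $\gamma$ is arbitrary, $\hat z_k=z(t_k)$. A countable union over $k$ and the links finishes the proof.
\end{IEEEproof}

The decoder \eqref{eq:decoder} uses unlimited time resolution. For attacks of bounded power, the next proposition approximates it by a linear filter. The kernel is a truncated Hilbert kernel, of the kind used for jump detection in Fourier analysis \cite{Gelb99}.

\begin{proposition}\label{prop:finite}
Let $\mu$ have a density bounded by $\bar\mu$. Suppose that, for every schedule and private variable, $|a_j|\le\bar a$, $c$ is $\bar d$-Lipschitz, and $\int\norm f^2\le E$ over every interval of length $2\Dmax$. For $0<r<\min(\varepsilon,\Dmin)$ and $L>0$, each coordinate of
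\[
\frac1L\int_{re^{-L}}^{r}J_k(\theta)\frac{d\theta}{\theta}-z_j(t_k)
\]
has root mean square at most $\bigl(\bar ar^2/4+2\bar dr+4\sqrt{\bar\mu E}\bigr)/L$.
\end{proposition}

\begin{IEEEproof}
In each coordinate, the first two lines of \eqref{eq:J} differ from $z(t_k)$ by at most $\bar a\theta^2/2+2\bar d\theta$. Integration gives the first two terms.

For the third line, condition as before and use \eqref{eq:frozen} to replace $f$ by $f^\circ\one_{[t_{k-1},t_{k-1}+2\Dmax]}$. The filter is a convolution whose Fourier multiplier has modulus
\[
\frac2L\Bigl|\int_{re^{-L}}^r\frac{\sin\omega\theta}{\theta}\,d\theta\Bigr|\le\frac4L,
\]
because the sine integral takes values in $[0,2]$ on $[0,\infty)$. By Plancherel's theorem, the output has squared $\mathcal L_2$ norm at most $16E/L^2$. Its mean square at $t_k$ is therefore at most $16\bar\mu E/L^2$.
\end{IEEEproof}

\subsection{Reconstruction Without Amplification}
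Let $\eta_1<\eta_2<\cdots$ list the times $t_k-l\delta$ that exceed $t_{k-1}$, where $k\ge1$ and $0\le l<M$. For $n\le0$, put $\eta_n=\eta_1+(n-1)\delta$. Since $M\delta=\Dmax$,
\[
\delta_n:=\eta_{n+1}-\eta_n\in(0,\delta],\qquad -\delta<\eta_0\le0 .
\]
For $n\ge0$, Theorem~\ref{thm:decode} delivers $s_j(\eta_{n+1})$ at the first switching instant $t_k\ge\eta_{n+1}$. This instant satisfies
\begin{equation}\label{eq:delivery}
t_k\le\eta_n+\Dmax,
\end{equation}
because $\eta_n\ge t_{k-1}$ for $n\ge1$, and $\eta_0\ge t_1-M\delta$.

Define $\omega_n=(\delta_{n-1}+\delta_n)/2$ and
\begin{align*}
r_n&=\tfrac12\sqrt{\delta^2-\delta_n^2},\qquad
b_n^\pm=\tfrac12(\eta_n+\eta_{n+1})\pm r_n,\\
\Psi_n&=\tfrac12\one_{(b_{n-1}^+,b_n^+]}+\tfrac12\one_{(b_{n-1}^-,b_n^-]}.
\end{align*}
Let $\varphi:\R\to\R$ have a locally Lipschitz derivative and be affine on $(-\infty,\eta_0]$. Its reconstruction $S\varphi$ is the function with locally Lipschitz derivative that equals $\varphi$ near $-\infty$ and satisfies
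\begin{equation}\label{eq:S}
(S\varphi)''=\sum_{n\ge0}\frac{m_n-m_{n-1}}{\omega_n}\Psi_n,\quad
m_n=\frac{\varphi(\eta_{n+1})-\varphi(\eta_n)}{\delta_n}.
\end{equation}
The map $S$ is linear, fixes affine functions, and uses only the samples $\varphi(\eta_n)$.

The following lemma shows that $S$ averages accelerations and creates no drift in position.

\begin{lemma}\label{lem:S}
We have $(S\varphi)''(t)=\int q(t,\theta)\varphi''(\theta)\,d\theta$ for a kernel $q\ge0$ that vanishes when $|t-\theta|>D$ and satisfies
\begin{equation}\label{eq:moments}
\int q\,d\theta=\int q\,dt=1,\qquad\int t\,q(t,\theta)\,dt=\theta .
\end{equation}
Moreover, with a constant $C$ depending only on $D$,
\begin{equation}\label{eq:local}
|(S\varphi-\varphi)^{(l)}(t)|\le C\operatorname*{ess\,sup}_{|\theta-t|\le D}|\varphi''(\theta)|
\end{equation}
for $l=0,1,2$ and almost every $t$. Finally,
\begin{equation}\label{eq:causal}
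\Psi_n(t-D)=0\qquad\text{for }t\le\eta_n+\Dmax .
\end{equation}
\end{lemma}

\begin{IEEEproof}
We have $b_n^\pm-b_{n-1}^\pm=\omega_n\pm(r_n-r_{n-1})$ and
\[
|r_n-r_{n-1}|^2\le|r_n^2-r_{n-1}^2|=\tfrac14|\delta_n^2-\delta_{n-1}^2|\le\omega_n^2 .
\]
Both sequences $b_n^\pm$ are thus nondecreasing. Hence $\sum_{n\in\mathbb Z}\Psi_n=1$ and $\int\Psi_n=\omega_n$. The identity $(b_n^+)^2+(b_n^-)^2=2\eta_n\eta_{n+1}+\delta^2/2$ gives
\[
\int t\,\Psi_n(t)\,dt=\tfrac12\eta_n(\eta_{n+1}-\eta_{n-1})=\eta_n\omega_n .
\]
Since $\delta_n/2+r_n\le\delta/\sqrt2$ for every $n$, the function $\Psi_n$ vanishes outside $(\eta_n-\delta/\sqrt2,\eta_n+\delta/\sqrt2]$. This proves \eqref{eq:causal}.

Let $\Lambda_n$ be the piecewise linear function that equals one at $\eta_n$ and zero at all other nodes. Then $\sum\Lambda_n=1$, $\sum\eta_n\Lambda_n(\theta)=\theta$, and $\int\Lambda_n=\omega_n$. Integration by parts gives $\int\Lambda_n\varphi''=m_n-m_{n-1}$, which is zero for $n<0$. Therefore
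\[
q(t,\theta)=\sum_{n\in\mathbb Z}\Psi_n(t)\Lambda_n(\theta)/\omega_n
\]
represents \eqref{eq:S} and satisfies \eqref{eq:moments}. It vanishes when $|t-\theta|>\delta+\delta/\sqrt2$, and this number is at most $D$.

Let $U_\theta$ be a random variable with density $q(\cdot,\theta)$. Integrating twice yields
\begin{equation}\label{eq:peano}
(S\varphi-\varphi)(t)=\int\bigl[\E(t-U_\theta)_+-(t-\theta)_+\bigr]\varphi''(\theta)\,d\theta .
\end{equation}
Since $\E U_\theta=\theta$ and $|U_\theta-\theta|\le D$, the bracket vanishes for $|t-\theta|>D$. It is bounded by $D$, and its $t$-derivative is bounded by one. This gives \eqref{eq:local} for $l=0,1$. The case $l=2$ follows from \eqref{eq:moments}.
\end{IEEEproof}

Follower $i$ has no samples at the nodes $\eta_n\le0$. There it uses the guess
\[
\ell_{ij}(t)=s_i(0)+d_{j,i}+\bigl((i-j)h+t\bigr)v_i(0).
\]
Let $\hat s_{ij}$ be the reconstruction from the values $\ell_{ij}(\eta_n)$ for $n\le0$ and the decoded positions for $n\ge1$. When decoding is exact, $\hat s_{ij}=S\varphi_{ij}$ with
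\begin{equation}\label{eq:phi}
\varphi_{ij}(t)=s_j(t)+\chi(t-\eta_0)\bigl[\ell_{ij}(t)-s_j(0)-v_j(0)t\bigr].
\end{equation}
Here $\chi$ is a fixed smooth function that equals one on $(-\infty,0]$ and zero on $[\delta,\infty)$.

The $n$th term of \eqref{eq:S} involves only $\eta_{n-1}$, $\eta_n$, and $\eta_{n+1}$. By \eqref{eq:delivery} and \eqref{eq:causal}, $\hat s_{ij}$ on $(-\infty,t-D]$ is thus determined by the samples and switching instants before time $t$. The reconstruction is causal with delay $D$, and it reveals no future switching instants. Also, \eqref{eq:causal} and $\eta_0+\Dmax>0$ give $\hat s_{ij}=\ell_{ij}$ on $(-\infty,-D]$.

\section{Stability Analysis}\label{sec:stability}

This section constructs the controller, establishes (R1) and (R2), and then proves the converse.

Suppose $h>\Dmax$. By \eqref{eq:D}, we can choose $M$ and a gain $\kappa$ such that
\begin{equation}\label{eq:design}
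h_0:=h-D>0,\qquad\kappa\ge9\bar\tau/h_0 .
\end{equation}
With $D_{ij}=(i-j)h-h_0\ge D$, follower $i$ forms the virtual predecessor
\begin{equation}\label{eq:pi}
\pi_i(t)=\frac1{|\mathcal I_i|}\sum_{j\in\mathcal I_i}\bigl[\hat s_{ij}(t-D_{ij})-d_{j,i}\bigr]
\end{equation}
and applies
\begin{equation}\label{eq:control}
\begin{gathered}
u_i=a_i+\kappa(w_i-a_i),\qquad w_i=Z_i+\tfrac32Y_i,\\
Z_i=\frac{\pi_i-s_i-h_0v_i}{h_0^2},\qquad Y_i=\frac{\dot\pi_i-v_i}{h_0}.
\end{gathered}
\end{equation}
The choice of $\ell_{ij}$ gives $Y_i(0)=Z_i(0)=0$.

\subsection{Internal Stability}
Drop the index $i$, put $\alpha=\ddot\pi_i$, and let a prime denote the derivative with respect to $t/h_0$. Then \eqref{eq:vehicle} and \eqref{eq:control} give
\begin{equation}\label{eq:loop}
Y'=\alpha-a,\quad w'=Y-\tfrac52a+\tfrac32\alpha,\quad a'=g(w-a),
\end{equation}
where $g=\kappa h_0/\tau_i\ge9$ is locally integrable.

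The next lemma handles all lag signals at once by means of a common invariant cone.

\begin{lemma}\label{lem:cone}
In the original time, the transition matrix of \eqref{eq:loop} satisfies
\[
\norm{\Phi(t,\theta)}\le C_0e^{-2(t-\theta)/(5h_0)},\qquad t\ge\theta,
\]
with an absolute constant $C_0$. From the zero initial state, for all $T>0$ and $p\in[1,\infty]$,
\begin{equation}\label{eq:gains}
\norm a_{p,T}\le\norm\alpha_{p,T},\qquad
\norm Y_{\infty,T},\ \norm Z_{\infty,T}\le\norm\alpha_{\infty,T}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
We work in the scaled time. For the state $(Y,w,a)$, define
\[
F=[\,a,\ \ 2w-a,\ \ 2Y-w,\ \ 6Y-4w+a\,]\T .
\]
Note that $w-a=\frac12(F_2-F_1)=3F_3-F_4$ and $a-2Y=F_4-4F_3$. For $\alpha=0$, these identities give
\[
F'=\begin{bmatrix}
-\frac g2&\frac g2&0&0\\[1pt]
\frac{g-9}2&\frac{1-g}2&1&0\\[1pt]
0&0&-2&\frac12\\[1pt]
2&0&3g-8&2-g
\end{bmatrix}F .
\]
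All off-diagonal entries are nonnegative when $g\ge9$. The cone $\mathcal C=\{(Y,w,a):F\ge0\}$ is therefore forward invariant.

On $\mathcal C$ we have $0\le w\le2Y$ and $0\le a\le4Y$. The function $V=\frac52Y-w$ thus satisfies $\frac12Y\le V\le\frac52Y$ and $V'=-Y\le-\frac25V$. Hence solutions in $\mathcal C$ decay at rate $2/5$, with an absolute constant. Since $\mathcal C$ contains the basis $(1,0,0)$, $(1,\frac32,0)$, $(1,1,1)$, the bound on $\Phi$ follows.

The input vector $\mathsf b=(1,\frac32,0)$ lies in $\mathcal C$. So the kernel $H_l(t,\theta)=F_l(\Phi(t,\theta)\mathsf b)$ from $\alpha$ to $F_l$ is nonnegative. The point $\xi^*=(1,1,1)\in\mathcal C$ is an equilibrium for $\alpha\equiv1$, whatever $g$ is. The zero-state step response is therefore $\xi^*-\Phi(t,0)\xi^*$, and
\begin{equation}\label{eq:rows}
\int_0^tH_l(t,\theta)\,d\theta\le F_l(\xi^*),\qquad F(\xi^*)=[1,1,1,3]\T .
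\end{equation}
Along the solution $\Phi(\cdot,\theta)\mathsf b$ we have $a=-Y'$, and $Y$ goes from one to zero. Hence $\int_\theta^\infty H_1(t,\theta)\,dt=1$, and the Schur test gives the first bound in \eqref{eq:gains}. The other two follow from \eqref{eq:rows}, since $Y=\frac14(F_1+F_2)+\frac12F_3$ and $Z=\frac14(F_1-F_4)$.
\end{IEEEproof}

We can now replace ultimate boundedness by convergence.

\begin{theorem}\label{thm:internal}
Let (H) hold and $h>\Dmax$. Under \eqref{eq:aux}, \eqref{eq:decoder}, and \eqref{eq:design}--\eqref{eq:control}, the following statements hold almost surely.
\begin{enumerate}
\item[(a)] All vehicle trajectories equal those obtained with the same schedule and no attack.
\item[(b)] Property (R1) holds.
\item[(c)] If the leader is cruising and $0<\lambda<2/(5h_0)$, then
\[
\norm{X(t)}\le Ce^{-\lambda t}\norm{X(0)},\qquad t\ge0,
\]
where $C$ depends only on $N,\lambda,h,\Dmax$, and $M$.
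\end{enumerate}
If all $f_{ij}$ vanish, they hold for every schedule with dwell times in $[\Dmin,\Dmax]$.
\end{theorem}

\begin{IEEEproof}
The controller uses the received signals only through the values $\hat z_k$. Theorem~\ref{thm:decode} and induction on $i$ give (a). Fix a schedule for which decoding is exact.

Let $a_0=0$ on $[T_0,\infty)$, and let $s^\infty$ be the affine function, with slope $v^\infty$, that equals $s_0$ there. The trajectories $s^\infty-d_{0,i}-ihv^\infty$, $0\le i\le N$, solve the closed loop, because $S$ fixes affine functions. Subtracting them, we may assume that all $d_{j,i}$ vanish and that $x_0=0$ on $[T_0,\infty)$. Then $e_i=x_i$ on $[T_0,\infty)$. Put
\[
R=\max_{1\le i\le N}\norm{x_i(0)}+\sup_{t\ge0}e^{\lambda t}\norm{x_0(t)}<\infty .
\]
Call a function \emph{small} if it is bounded by $CRe^{-\lambda t}$, with $C$ as in (c). We show by induction that every $x_i$ is small on $[0,\infty)$. This is clear for $i=0$.

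Suppose it holds for all $j<i$. By \eqref{eq:phi}, $\varphi_{ij}$ and its first two derivatives are small on $[-(N+1)h,\infty)$. By \eqref{eq:local} and \eqref{eq:pi}, $\pi_i$, $\dot\pi_i$, and $\ddot\pi_i$ are small on $[0,\infty)$. System \eqref{eq:loop} starts at $(0,0,a_i(0))$. Since $\lambda<2/(5h_0)$, Lemma~\ref{lem:cone} and variation of constants show that $Y_i$, $w_i$, and $a_i$ are small. So are $Z_i=w_i-\frac32Y_i$, $v_i=\dot\pi_i-h_0Y_i$, and $s_i=\pi_i-h_0v_i-h_0^2Z_i$.

This completes the induction and proves (b). For a cruising leader, $T_0=0$ and $R\le\norm{X(0)}$, which gives (c).
\end{IEEEproof}

The decoder also removes the residual error of the controller in \cite{EY}, with no relation required between $h$ and $\Dmax$. In that paper the leader cruises at speed $v_c$, all lags follow one known mode $\sigma(t)$ from a finite set, and the attack-free law is
\begin{equation}\label{eq:EY}
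u_i=-k_\sigma\T\sum_{j\in\mathcal I_i}(e_i-e_j)-k_{1,\sigma}h(v_i-v_c),
\end{equation}
where $k_{1,\sigma}$ is the first entry of $k_\sigma\in\R^3$. Each difference $e_i-e_j$ equals $x_i-x_j$ plus a known constant.

\begin{corollary}\label{cor:source}
In this setting, suppose that the attack-free loop is uniformly exponentially stable, as it is under the hypotheses of \cite[Thm.~2]{EY}. Let (H) hold and $M=1$. In \eqref{eq:EY}, replace $x_j(t)$ for $t\in(t_k,t_{k+1}]$ by $[\hat z_k+s_c+v_ct,\,v_c,\,0]\T$, where $\hat z_0:=\bar s_i(0)+d_{j,i}+(i-j)hv_c$. Then almost surely $X(t)\to0$ exponentially, with constants independent of the attack.
\end{corollary}

\begin{IEEEproof}
Let $e_j^s$ be the first entry of $e_j$. By Theorem~\ref{thm:decode}, the substitution replaces $e_j(t)$ by $[e_j^s(t_k),0,0]\T$ for $k\ge1$, and by $[e_i^s(0),0,0]\T$ for $k=0$. The attack-free system is block triangular, so each of its diagonal blocks is uniformly exponentially stable. The error $e_i$ obeys the $i$th block, driven through bounded gains by these held values. Since $t-t_k\le\Dmax$, holding preserves exponential decay. Induction on $i$ proves the claim.
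\end{IEEEproof}

\subsection{String Stability}
The next theorem gives propagation bounds that contain no attack term and do not depend on $N$.

\begin{theorem}\label{thm:string}
Under the hypotheses of Theorem~\ref{thm:internal}, the following statements hold almost surely.
\begin{enumerate}
\item[(a)] Property (R2) holds. In particular, $X(0)=0$ implies $\norm{a_i}_{p,T}\le\norm{a_0}_{p,T}$ for all $i$, $T$, and $p$.
\item[(b)] For arbitrary initial states, $\norm{a_i}_{\mathcal P}\le\norm{a_0}_{\mathcal P}$ for all $i$.
\item[(c)] If $X(0)=0$ and $\mathcal I_i=\{i-1\}$, then
\[
\norm{\zeta_i}_{\infty,T}\le h^2\norm{a_0}_{\infty,T}.
\]
\end{enumerate}
If all $f_{ij}$ vanish, they hold for every schedule with dwell times in $[\Dmin,\Dmax]$.
\end{theorem}

\begin{IEEEproof}
Fix a schedule for which decoding is exact.

(a) If $X(0)=0$, the bracket in \eqref{eq:phi} vanishes, so $\varphi_{ij}=s_j$. Lemma~\ref{lem:S} and $D_{ij}\ge D$ give
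\[
\ddot\pi_i(t)=\frac1{|\mathcal I_i|}\sum_{j\in\mathcal I_i}\int_0^tq(t-D_{ij},\theta)a_j(\theta)\,d\theta .
\]
By \eqref{eq:moments} and the Schur test, $\norm{\ddot\pi_i}_{p,T}\le\max_{j\in\mathcal I_i}\norm{a_j}_{p,T}$. System \eqref{eq:loop} starts at zero, so \eqref{eq:gains} yields (R2).

(b) Compare the solution with the one that has the same leader motion and $X(0)=0$. Their difference solves the attack-free loop with $s_0\equiv0$ and all $d_{j,i}=0$. It decays exponentially by Theorem~\ref{thm:internal}(c), and so it has zero power. Now apply (a) with $p=2$.

(c) Write $\hat s=Ss_{i-1}$ and $\bar a=\norm{a_0}_{\infty,T}$, and let $t\le T$. Since $h=D+h_0$,
\begin{align*}
\zeta_i(t)={}&\bigl[s_{i-1}(t)-\hat s(t-D)-D\dot{\hat s}(t-D)\bigr]\\
&+Dh_0Y_i(t)+h_0^2Z_i(t).
\end{align*}
The affine part of $s_{i-1}$ cancels in the bracket. By \eqref{eq:peano}, the weight of $a_{i-1}(\theta)$ in the bracket is
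\[
(t-\theta)_+-\E\bigl[(t-U_\theta)\one_{\{U_\theta\le t-D\}}\bigr].
\]
This is zero for $\theta>t$. For $\theta\le t$ it equals $\E[(t-U_\theta)\one_{\{U_\theta>t-D\}}]$, because $\E U_\theta=\theta$. The bracket is therefore
\[
\int_0^ta_{i-1}(\theta)\int_{t-D}^{t+D}(t-t')\,q(t',\theta)\,dt'\,d\theta .
\]
By (a) and \eqref{eq:moments}, its modulus is at most $D^2\bar a$. By the proof of (a) and \eqref{eq:gains}, $|Y_i|,|Z_i|\le\bar a$. Hence $|\zeta_i(t)|\le(D^2+Dh_0+h_0^2)\bar a\le h^2\bar a$.
\end{IEEEproof}

\begin{remark}
The bound in \cite[Thm.~3]{EY} adds to $\norm{a_0}_{\mathcal P}$ a multiple of the sum of the attack rates on links $1,\ldots,i$. Part (b) removes this sum. The hypotheses of that theorem include three families of matrix inequalities, whereas \eqref{eq:design} can always be met when $h>\Dmax$.
\end{remark}

\subsection{Necessity of the Design Conditions}
Theorems~\ref{thm:internal} and~\ref{thm:string} provide an exactly resilient protocol whenever $\mu$ has a density and $h>\Dmax$. For the converse we consider follower $1$, which hears only the leader.

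We use the Cameron--Martin theorem \cite[Ch.~2]{Bogachev} in the following form. Consider countably many independent vector processes $\beta_l(\nu_l+B_l(t))$ on bounded intervals $[0,L_l]$. Here $\beta_l>0$, $\nu_l$ is standard Gaussian, and $B_l$ is an independent standard Brownian motion. Shift these processes by Lipschitz functions $\psi_l$, and put
\begin{equation}\label{eq:CM}
Q=\sum_l\beta_l^{-2}\Bigl(\norm{\psi_l(0)}^2+\int_0^{L_l}\norm{\dot\psi_l}^2\Bigr).
\end{equation}
If $Q<\infty$, the shifted and unshifted joint laws have the same null events, and their relative entropy is $Q/2$. By Pinsker's inequality, their total variation distance is at most $\sqrt Q/2$.

The following lemma shows that switches whose dwell times fall in a prescribed null set can be masked.

\begin{lemma}\label{lem:mask}
Fix a protocol, two leader motions A and B, compact null sets $K_k\subset[\Dmin,\Dmax]$ for $k\ge1$, and $\gamma>0$. There is an attack, the same for A and B, for which the two conditional laws of $y_{10}^*$ given the schedule have the following properties.
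\begin{enumerate}
\item[(a)] If $\Delta_k\in K_k$ for $k\le n$, their restrictions to $[0,t_n)$ have the same null events.
\item[(b)] Outside a set of schedules of probability at most $\gamma$, if $\Delta_k\in K_k$ for all $k$, their total variation distance is at most $\gamma$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $\psi=y_0^{\rm B}-y_0^{\rm A}$. The leader receives nothing, so $\psi$ does not depend on the attack. Let $\Gamma_k$ be the essential supremum of $\max(\norm\psi,\norm{\dot\psi})$ on $(t_{k-1},t_k)\cup(t_k,t_{k+1})$. It is a finite random variable. We can thus choose constants $A_k>0$ such that
\[
Q_k:=(1+2\Dmax)\Gamma_k^2/A_k^2
\]
exceeds $\gamma^22^{-k}$ with probability at most $\gamma2^{-k}$.

Let $I_{k,1},I_{k,2},\ldots$ be the components of $(0,2\Dmax)\setminus K_k$. With independent Gaussian vectors and Brownian motions, define
\[
G_k(\theta)=2^lA_k\bigl(\nu_{k,l}+B_{k,l}(\theta-\inf I_{k,l})\bigr),\quad\theta\in I_{k,l},
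\]
and $G_k=0$ elsewhere. Put $\varepsilon=\Dmin/2$, $W_1=[0,t_1+\varepsilon)$, and $W_k=[t_{k-1}+\varepsilon,t_k+\varepsilon)$ for $k\ge2$. The attack is $c_{10}=0$ and
\[
f_{10}(t)=G_k(t-t_{k-1}),\qquad t\in W_k .
\]
The index $k$ and the instant $t_{k-1}$ are determined by $\rho$ on $[0,t-\varepsilon]$, so \eqref{eq:reaction} holds.

Fix the schedule and suppose $\Delta_k\in K_k$. Take $\theta\mapsto\psi(t_{k-1}+\theta)$ on the interior of $W_k-t_{k-1}$, and extend it to $(0,2\Dmax)$ by its limits at the endpoints. The resulting function $\psi_k$ is Lipschitz on each side of $\Delta_k$, and hence on every $I_{k,l}$. Shifting $G_k$ by $\psi_k$ on these intervals contributes at most $Q_k$ to \eqref{eq:CM}. Since $K_k$ is null, this shift turns the signal received under A into the signal received under B, almost everywhere on $W_k$.

Shifting $G_1,\ldots,G_n$ proves (a). Outside a set of probability at most $\gamma$ we have $\sum_kQ_k\le\gamma^2$, and shifting all $G_k$ proves (b).
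\end{IEEEproof}

The last theorem shows that neither design condition can be dropped.

\begin{theorem}\label{thm:converse}
The following statements hold even for $N=1$ and a known constant lag.
\begin{enumerate}
\item[(a)] If $\mu$ has no density, or if $h<\Dmax$, then no protocol is exactly resilient, even when (R2) is required only for $p=1$.
\item[(b)] Let $\mu$ be singular. Fix a protocol, the follower's initial state, two cruising leader motions, and $\gamma>0$. There is an attack under which the two laws of the follower's trajectory are within total variation distance $\gamma$. If the two speeds differ, then for one of the motions $e_1$ is unbounded with probability at least $(1-\gamma)/2$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(a) Suppose a protocol satisfies (R1), and (R2) for $p=1$. Choose $T_*>h$, with $T_*<\Dmax$ if $h<\Dmax$, and choose $0<t_*<T_*-h$. Let $X(0)=0$. In motion A the leader cruises. In motion B it starts from the same state, and $a_0\ge0$ is a smooth pulse supported in $(0,t_*)$ with integral $v_*>0$. Under A, (R2) forces $a_1\equiv0$ almost surely, for every attack. We claim that under B some attack gives
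\begin{equation}\label{eq:blind}
a_1=0\text{ on }[0,T_*)\quad\text{with positive probability}.
\end{equation}

If $h<\Dmax$, take $f_{10}=0$. Let $c_{10}$ equal $y_0^{\rm A}-y_0^{\rm B}$ on $(0,\min(t_1,T_*))$, and extend it continuously by constants. The event $\{t_1>T_*\}$ has positive probability. On it, the follower receives the unattacked signal of A until $T_*$. This gives \eqref{eq:blind}.

If $\mu$ has no density, inner regularity gives a compact null set $K$ with $\mu(K)>0$. Apply Lemma~\ref{lem:mask}(a) with all $K_k=K$ and $n\Dmin>T_*$. The event $\{\Delta_1,\ldots,\Delta_n\in K\}$ has probability $\mu(K)^n>0$. On it, the almost sure identity $a_1=0$ on $[0,T_*)$ passes from A to B. This again gives \eqref{eq:blind}.

Under B, (R2) with $p=1$ gives $v_1(t)\le v_1(0)+v_*=v_0(t)$ for $t\ge t_*$. On the event in \eqref{eq:blind}, $v_0-v_1$ is therefore nonnegative at all times, and it equals $v_*$ on $[t_*,T_*)$. From time $T_*$ on, the gap $s_0-s_1$ exceeds its initial value by at least $(T_*-t_*)v_*>hv_*$. But (R1) requires this increase to tend to $hv_*$, a contradiction.

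(b) Since $\mu$ is singular, there are compact null sets $K_k$ with $\mu(K_k)\ge1-2^{-k}\gamma/3$. Then $\Delta_k\in K_k$ for all $k$ with probability at least $1-\gamma/3$. By Lemma~\ref{lem:mask}(b), applied with $\gamma/3$, the joint laws of $(\rho,y_{10}^*)$ under A and B are within distance $\gamma$. The follower's trajectory is the same function of this pair in both cases, which proves the first claim.

If the speeds differ, the events that $s_1-s_0^{\rm A}$ is bounded and that $s_1-s_0^{\rm B}$ is bounded are disjoint. Their probabilities under A and B, respectively, thus sum to at most $1+\gamma$. One of them is at most $(1+\gamma)/2$.
\end{IEEEproof}

\begin{remark}
The proof of (b) does not use independence of the dwell times. It therefore covers every schedule drawn from the finite alphabets of \cite{EY}, and every schedule generated from a finite seed. With such schedules, Theorems~\ref{thm:decode}--\ref{thm:string} still apply to all continuous attacks.
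\end{remark}

\section{Design Example}\label{sec:example}
We evaluate the formulas for the parameters of \cite{EY}, namely $h=1.2$~s and $\bar\tau=0.7$~s. No simulation is involved. We replace the dwell alphabet $\{0.30,0.35,0.40\}$~s by the uniform law on $[0.30,0.40]$~s, so the switching range is unchanged. By Theorems~\ref{thm:internal}--\ref{thm:converse}, the infimum of the headways that permit exact resilience is then $0.4$~s. With the original alphabet, no headway permits it.

With $M=3$, we get $D\approx0.494$~s and $h_0\approx0.706$~s, and $\kappa=9$ satisfies \eqref{eq:design}. Every rate $\lambda\le0.56~\mathrm{s}^{-1}$ is certified. Consider a predecessor chain of any length that starts with $X(0)=0$. If $|a_0|\le3$~m/s$^2$, then every follower obeys the same bound, and $|\zeta_i|\le4.32$~m. This is less than the standstill gap of $5$~m used in \cite{EY}.

The price of tolerating unknown lags in this design is a high gain. The position gain is $\kappa/h_0^2\approx18$, compared with about $0.5$ in \cite{EY}. Corollary~\ref{cor:source} retains the smaller gains, but it asserts only internal stability.

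\section{Conclusion}\label{sec:conclusion}
The jumps of a switching auxiliary output carry position samples that no continuous attack can alter. When the dwell times have a density, the same is true almost surely for measurable attacks with a positive reaction time. For $h>\Dmax$, a non-amplifying reconstruction and a common invariant cone turn these samples into exponential convergence and $\mathcal L_p$ string stability under unknown, vehicle-specific lags. Within the protocol class considered, exact resilience is impossible if the dwell law has no density or if $h<\Dmax$.

The closed-loop results assume synchronized clocks, unlimited channel bandwidth and time resolution, and unsaturated inputs. Proposition~\ref{prop:finite} treats finite resolution only at the level of a single sample. The boundary case $h=\Dmax$ remains open, as does the smallest headway when only $p=2$ is required.

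\end{document}
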